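# The Simulation Cost of Exact Confidence Regions for Hölder-Smooth Generative Models

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Many statistical models are available only as a black box that turns a parameter $\theta$ and a random seed into a sample. A single hypothesis about such a model can be tested at an exact level by ranking the observed sample among simulated ones [1][2]. Building on the resampling and ranking methods of [3][4], Novák [5] inverts these tests and obtains confidence regions whose coverage equals the chosen value at every parameter and sample size. These regions are given by a membership test, which runs the black box again at each $\theta$, and the construction of region estimates is left in [5] as an open direction. Our first goal is to decide whether a whole region can be produced from finitely many calls without losing exactness.

The general methods that we know of relax this requirement. Using the same seeds at every parameter is an established device [6][7][8], and conservative regions can then be computed by bisection if the $p$-value is monotone or unimodal [9]. For exponential families, simulations on a grid give conservative guarantees between the grid points [10]. Amortized methods work from one finite bank of independent simulations. They give asymptotic coverage [11], coverage averaged over the cells of a partition [12], or finite-budget bounds [13][14]. The central assumption of [5] is that the seed can be fixed, while amortized methods do without it. Our second goal is therefore to determine how much this assumption is worth.

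We answer both questions for parameters in $[0,1]^d$ and generators that are $s$-Hölder in $\theta$ for every seed, with a known bound. If the seed can be fixed and $s>d$, then the total number of calls $N$ can be bounded by a constant. With $m$ reference variables of Hölder norm at most $L$ and a tolerance $\sigma\le L$, we use $O(m(L/\sigma)^{d/s})$ calls to construct a randomized region that is exact at every point of the cube. It lies between the two regions obtained from that of [5] by shifting the comparisons by $\pm2\sigma$.

Our main result is that neither condition can be dropped. It applies to all adaptive, randomized procedures that are exact, and have any power at all, on an explicit family of i.i.d. models with linear densities. If $s\le d$, then $\mathbb EN$ is unbounded over this family, and for $s<d$ the best possible order of $\mathbb P(N>t)$ is $t^{-s/d}$. If the seed cannot be fixed, then the best possible order is $t^{-s/(2s+d)}$, so no amount of smoothness makes even $\mathbb E\sqrt N$ finite on all models. These lower bounds concern coverage equal to the nominal level. They do not apply to conservative regions.

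The constructions borrow uniform errors from dithering [15], random truncation levels from unbiased estimation [16], and nested bounds from Bernoulli factories [17][18]. The closest results on factories relate smoothness to the tail of the running time [19] or give bounded unbiased estimators [20]. These works and [21] treat finitely many coins, whereas here finitely many calls have to serve a continuum of parameters at once. The exponents $s/d$ and $s/(2s+d)$, and the use of bump functions in lower bounds, are familiar from optimal recovery [22] and nonparametric regression [23]. To our knowledge, the threshold $s>d$ for exact coverage and the separation between fixed and fresh seeds are new.

## II. Hölder Functions and Martingales

### A. Hölder Functions

We first collect the standard tools that will be needed. Throughout, $\Theta=[0,1]^d$, $s>0$ and $\ell=\lceil s\rceil-1$.

**Definition II.1.** *The Hölder norm $\|f\|_s$ of $f:\Theta\to\mathbb R$ is the maximum of the numbers $\sup|\partial^\alpha f|$ for $|\alpha|\le\ell$ and*

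$$\sup_{\theta\ne\theta'}\frac{|\partial^\alpha f(\theta)-\partial^\alpha f(\theta')|}{|\theta-\theta'|^{s-\ell}}\qquad\text{for }|\alpha|=\ell. \tag{II.1}$$

The *cells of level $j$* are the $2^{jd}$ dyadic cubes of side $2^{-j}$, with their boundaries assigned so that they form nested partitions of $\Theta$. For a cell $Q$, let $Q^*$ be the concentric open cube with three times its side. Each point lies in at most $3^d$ cubes $Q^*$ of a given level.

**Lemma II.2.**

*(a) Let $\Phi$ be $C^\infty$ near a compact box containing the values of $(f_1,\dots,f_k)$, where $\|f_i\|_s\le L$. Then $\|\Phi(f_1,\dots,f_k)\|_s\le C$. If $k=1$ and the box contains $0$, then also $\|\Phi(f_1)-\Phi(0)\|_s\le C\|f_1\|_s$. Here $C$ depends only on $s,d,k,L$ and on bounds for the derivatives of $\Phi$ up to order $\ell+1$.*

*(b) For each cell $Q$ of side $h$ there is a smooth $b_Q:\Theta\to[0,1]$ that equals $1$ on $Q$, vanishes outside $Q^*$, and has $\|b_Q\|_s\le C_{s,d}h^{-s}$.*

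*(c) Each cell has $\kappa=(\ell+1)^d$ nodes $v$ with weights $\lambda_v(\theta)$ such that $\sum_v\lambda_v=1$ and $\sum_v|\lambda_v|\le\Lambda$. If $I_jf(\theta)=\sum_v\lambda_v(\theta)f(v)$, summed over the nodes of the level $j$ cell containing $\theta$, then*

$$\sup_\Theta|f-I_jf|\le c_0\|f\|_s2^{-js}. \tag{II.2}$$

*The constants $\Lambda$ and $c_0$ depend only on $s$ and $d$.*

*Proof.* Part (a) follows from the chain rule, and part (b) from rescaling one smooth bump. For (c), use tensor product interpolation of degree $\ell$ on rescaled copies of one grid. It reproduces the Taylor polynomial of degree $\ell$, whose error on the cell is $O(\|f\|_s2^{-js})$. □

### B. Martingales

We write $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. If $M$ is the density of the absolutely continuous part of $\nu$ with respect to $\mu$, then $\mathrm{TV}(\mu,\nu)=\int(1-M)_+\,d\mu$. When $M$ is built up from adaptively chosen simulations, it can be controlled by the following inequality.

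**Theorem II.3** (Davis). *[24] There is an absolute constant $C$ such that every martingale $(M_k)_{k\ge0}$ satisfies*

$$\mathbb E\sup_k|M_k-M_0|\le C\,\mathbb E\Big(\sum_{k\ge1}(M_k-M_{k-1})^2\Big)^{1/2}. \tag{II.3}$$

## III. The Region Estimation Framework

### A. Resampling and Ranking

A *generator* is a Borel map $G(\theta,\xi)$ with values in a sample space $\mathcal X$. The seed $\xi$ has a known distribution, and $\mathbb P_\theta$ denotes the law of $G(\theta,\xi)$. We observe one *original sample* $S^{(0)}\sim\mathbb P_{\theta^*}$, which may be a vector of $n$ observations.

Following [5, Section III], fix integers $1\le q<m$ and a function $T$. Draw i.i.d. seeds $\xi_1,\dots,\xi_{2m-1}$, and put $S^{(i)}_\theta=G(\theta,\xi_i)$ and $S^{(0)}_\theta=S^{(0)}$. The *reference variables* are

$$Z^{(i)}_\theta=T\big(S^{(i)}_\theta,S^{(m+i)}_\theta,\theta\big),\qquad i=0,\dots,m-1. \tag{III.1}$$

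The main example in [5] takes $T$ to be an estimate of the squared Maximum Mean Discrepancy (MMD) of its first two arguments. For $u\in\mathbb R$, let

$$\Theta(u)=\Big\{\theta:\ 1+\sum_{i=1}^{m-1}\mathbb I_{\{Z^{(i)}_\theta+u<Z^{(0)}_\theta\}}\le q\Big\}. \tag{III.2}$$

The reference variables are i.i.d. at $\theta^*$. Hence $\Theta(0)$, with ties broken at random, covers $\theta^*$ with probability exactly $\gamma=q/m$ [5, Theorem III.2]. Testing one parameter for membership takes $2m-1$ calls of $G$.

To pass from finitely many parameters to all of them, we use the following condition.

**Assumption III.1.** *There is a known $L$ such that $\|\theta\mapsto Z^{(i)}_\theta\|_s\le L$ for every $i$, every original sample and all values of the seeds.*

**Example.** Let $\mathcal G_s$ be the class of all generators with seeds uniform on $[0,1]^n$ and values in $\mathcal X=[-1,1]^n$ such that, for every $\xi$, each coordinate of $G(\cdot,\xi)$ has Hölder norm at most $2$. By Lemma II.2(a), Assumption III.1 holds on $\mathcal G_s$ for every smooth $T$. This includes the MMD-based reference variable with a Gaussian kernel.

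### B. Procedures with Finitely Many Calls

The lower bounds will not be restricted to ranks, so we need a general notion of a procedure.

**Definition III.2.** *A procedure receives $S^{(0)}$ and an independent source of randomness, and calls the black box sequentially.*

- *With fixed seeds, it chooses $(\theta_k,\xi_k)$ and receives $G(\theta_k,\xi_k)$.*
- *With fresh seeds, it chooses only $\theta_k$, and $\xi_k$ is drawn independently and is not revealed.*

*Its choices, including the decision to stop, are Borel functions of the transcript, that is, of everything it has seen so far. After an almost surely finite number $N$ of calls it outputs a set $\hat\Theta\subset\Theta$, whose indicator is jointly Borel in $\theta$ and the transcript. It is exact at level $\gamma$ on a class of generators if*

$$\mathbb P_{G,\theta^*}(\theta^*\in\hat\Theta)=\gamma\quad\text{for all $G$ in the class and all }\theta^*\in\Theta. \tag{III.3}$$

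Returning $\Theta$ with probability $\gamma$ and $\emptyset$ otherwise is exact and needs no calls. To rule out such procedures, we ask for some power on one simple family.

For $|y|\le1/2$, let $\nu_y$ have density $(1+yx)/2$ on $[-1,1]$. Its inverse distribution function

$$\Gamma(y,u)=\frac{y+4u-2}{1+\sqrt{(1-y)^2+4yu}}$$

is smooth near $[-\frac12,\frac12]\times[0,1]$. The *test family* consists of the generators

$$G_f(\theta,\xi)=\big(\Gamma(f(\theta),\xi^1),\dots,\Gamma(f(\theta),\xi^n)\big),\qquad f\in\mathcal F=\{f:\|f\|_s<\rho\}, \tag{III.4}$$

where $\xi=(\xi^1,\dots,\xi^n)$. By Lemma II.2(a), we can fix $\rho\in(0,1/2]$ so small that all of them belong to $\mathcal G_s$. A sample at $\theta$ consists of $n$ i.i.d. observations from $\nu_{f(\theta)}$.

**Definition III.3.** *A procedure of level $\gamma$ is blind on $\mathcal F'\subset\mathcal F$ if, for all $f\in\mathcal F'$ and $\theta^*\in\Theta$,*

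$$\mathbb P_{G_f,\theta^*}(\theta\in\hat\Theta)=\gamma\quad\text{for almost every }\theta\in\Theta. \tag{III.5}$$

*It is informative if it is not blind on $\mathcal F$.*

A blind procedure includes false parameters as often as the true one, and its region has expected volume $\gamma$. We can now state the main result.

**Theorem III.4.** *Fix $n,d\ge1$, $s>0$ and a rational $\gamma\in(0,1)$. Consider the informative procedures that are exact at level $\gamma$ on $\mathcal G_s$.*

*I.) With fixed seeds and $s>d$, there is one for which $N$ is bounded by a constant.*

*II.) With fixed seeds and $s\le d$, all of them have $\sup_{G,\theta^*}\mathbb EN=\infty$. There is one with $\mathbb P(N>t)\le Ct^{-s/d}$ for all $G,\theta^*$ and $t>0$. If $s<d$, none has $\mathbb P(N>t)=o(t^{-s/d})$ for all $G,\theta^*$.*

*III.) With fresh seeds, there is one with $\mathbb P(N>t)\le Ct^{-s/(2s+d)}$ for all $G,\theta^*$ and $t>0$. None has $\mathbb P(N>t)=o(t^{-s/(2s+d)})$ for all $G,\theta^*$.*

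The procedures are constructed in Section IV. The lower bounds are proved in Section V, and they use exactness only on the test family.

## IV. Constructing Exact Regions

### A. Fixed Seeds

Once the seeds are fixed, each reference variable is a smooth function that we can evaluate. Interpolating these functions can destroy exchangeability, since the interpolation error of $Z^{(0)}$ need not behave like that of the others. We therefore construct an approximation whose error has the same distribution for every function and at every point.

**Lemma IV.1.** *Let $0<\sigma\le L$. There is a randomized algorithm that evaluates an unknown $f$ with $\|f\|_s\le L$ at $N_0$ points and returns a function $\hat f$ with $\sup|\hat f-f|\le\sigma$, such that*

$$\hat f(\theta)-f(\theta)\ \text{is uniform on }[-\sigma,\sigma]\quad\text{for every }\theta\in\Theta. \tag{IV.1}$$

*If $s>d$, then $N_0\le C(L/\sigma)^{d/s}$ always. If $s\le d$, then $\mathbb P(N_0>t)\le C(L/\sigma)t^{-s/d}$. The constant $C$ depends only on $s$ and $d$.*

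*Proof.* Put $r_j=c_0L\,2^{-js}(1+2^{-s})/(1-2^{-s})$. By (II.2),

$$|I_jf-I_{j-1}f|\le r_{j-1}-r_j. \tag{IV.2}$$

Let $\beta=2^{-d}(1-2^{d-s})$ if $s>d$, and $\beta=1/2$ otherwise. Let $J\ge0$ be the smallest integer with $r_J\le\beta\sigma$, so that $2^{Js}\le CL/\sigma$. Define $E_{J-1}(\theta)=\emptyset$ and

$$E_j(\theta)=\big[I_jf(\theta)-\sigma+r_j,\ I_jf(\theta)+\sigma-r_j\big],\qquad j\ge J.$$

By (IV.2) these intervals increase with $j$, and their endpoints tend to $f(\theta)\pm\sigma$. Thus the layers $E_j(\theta)\setminus E_{j-1}(\theta)$ partition $[f(\theta)-\sigma,f(\theta)+\sigma]$, up to its endpoints. The $j$-th layer has length $2\sigma w_j$, where

$$w_J=1-\frac{r_J}\sigma,\qquad w_j=\frac{r_{j-1}-r_j}\sigma\quad(j>J). \tag{IV.3}$$

These weights sum to one and depend on neither $f$ nor $\theta$.

Suppose that we have a random level $j(\theta)$ with $\mathbb P(j(\theta)=j)=w_j$ for every $\theta$ and $j$. Take an independent $V$ uniform on $(0,1)$, and let $\hat f(\theta)$ be the $V$-quantile of the uniform distribution on layer $j(\theta)$. Then $|\hat f-f|\le\sigma$ and (IV.1) holds. Computing $\hat f(\theta)$ requires only the interpolants of levels $j(\theta)$ and $j(\theta)-1$ at $\theta$, and only the first of these if $j(\theta)=J$. It remains to choose the levels.

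If $s\le d$, draw one $j$ from $(w_j)$ and use it everywhere. Then $N_0\le2\kappa2^{jd}$ and $\mathbb P(j>J+i)\le2^{-is}$ for $i\ge0$. Hence $\mathbb P(N_0>t)\le C(2^{Jd}/t)^{s/d}$, which gives the claimed bound.

If $s>d$, put $\pi_j=w_j2^{(j-J)d}$ for $j>J$. Then

$$\sum_{j>J}\pi_j\le\beta\sum_{i\ge1}2^{-(i-1)s}2^{id}=1. \tag{IV.4}$$

In each cell of level $J$, choose a level $j>J$ with probability $\pi_j$, and choose nothing with the remaining probability. If $j$ was chosen, select one of the $2^{(j-J)d}$ subcells of level $j$ uniformly, and set $j(\theta)=j$ on it. Set $j(\theta)=J$ everywhere else.

Every $\theta$ receives level $j>J$ with probability $\pi_j2^{-(j-J)d}=w_j$, and hence level $J$ with probability $w_J$. Within a cell of level $J$ we only need the nodes of that cell, of the selected subcell and of the parent of that subcell. Therefore $N_0\le3\kappa2^{Jd}$. □

The approximations can now be ranked in place of the reference variables.

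**Theorem IV.2.** *Let $0<\sigma\le L$. There is a procedure with fixed seeds that is exact at level $q/m$ on all generators satisfying Assumption III.1, and whose output always satisfies*

$$\Theta(-2\sigma)\subset\hat\Theta\subset\Theta(2\sigma). \tag{IV.5}$$

*If $s>d$, then $N\le Cm(L/\sigma)^{d/s}$. If $s\le d$, then $\mathbb P(N>t)\le Cm(L/\sigma)(m/t)^{s/d}$. The constant $C$ depends only on $s$ and $d$.*

*Proof.* Draw the seeds and apply Lemma IV.1 to each function $Z^{(i)}$, with independent randomizations. One evaluation takes at most two calls, which gives the bounds on $N$. Output

$$\hat\Theta=\Big\{\theta:\ 1+\sum_{i=1}^{m-1}\mathbb I_{\{\hat Z^{(i)}_\theta<\hat Z^{(0)}_\theta\}}\le q\Big\}.$$

Since $|\hat Z^{(i)}-Z^{(i)}|\le\sigma$, we have (IV.5).

Given the original sample and the seeds, the $m$ errors $\hat Z^{(i)}_{\theta^*}-Z^{(i)}_{\theta^*}$ are independent and uniform on $[-\sigma,\sigma]$. They are therefore independent of the i.i.d. variables $Z^{(i)}_{\theta^*}$. It follows that the $\hat Z^{(i)}_{\theta^*}$ are i.i.d. with a continuous distribution, so the rank of $\hat Z^{(0)}_{\theta^*}$ is uniform on $\{1,\dots,m\}$. □

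*Remark.* Consistency is inherited through (IV.5). Suppose that, as $n\to\infty$, $Z^{(0)}_\theta$ has a positive limit and the other reference variables tend to zero almost surely, as in [5, Definition IV.22]. If $\sigma\to0$, then $\theta$ is eventually excluded with probability one.

*Remark.* For small $\sigma/L$, no exact procedure satisfying (IV.5) can improve the order $(L/\sigma)^{d/s}$ in general. Take $\mathcal X=[-L,L]$, $T(S,S',\theta)=S$ and generators $G(\theta,\xi)=g(\theta)$. Choose cells $Q_0,\dots,Q_k$ of one level with disjoint $Q_i^*$ and $6\sigma\|b_{Q_i}\|_s\le L$, where $k$ is of order $(L/\sigma)^{d/s}$. For $g=3\sigma b_{Q_0}$ and $\theta^*\in Q_0$, (IV.5) excludes $Q_1,\dots,Q_k$. For $g+3\sigma b_{Q_i}$ and $\theta^*\in Q_i$ the original sample is the same, but $\theta^*$ is covered with probability $\gamma$. The two runs agree until a call is made in $Q_i^*$. Under $g$ such a call therefore has probability at least $\gamma$, and $\mathbb EN\ge\gamma k$.

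### B. Fresh Seeds

With fresh seeds we can no longer evaluate a smooth function. We can still run the test at any $\theta$, which amounts to flipping a coin whose bias depends on $\theta$. The next lemma reproduces all of these biases from finitely many flips.

**Lemma IV.3.** *Let $L'>0$ and $0<\mu\le1/2$. Suppose that at any $\theta$ we can flip independent coins with success probability $a(\theta)$, where $a$ is unknown, $\|a\|_s\le L'$ and $\mu\le a\le1-\mu$. There is an algorithm that uses $N_0$ flips and returns a set $\hat\Theta$ such that*

$$\mathbb P(\theta\in\hat\Theta)=a(\theta)\ \text{ for every }\theta,\qquad\mathbb P(N_0>t)\le Ct^{-s/(2s+d)}, \tag{IV.6}$$

*where $C$ depends only on $s,d,L',\mu$.*

*Proof.* Put $\varepsilon_j=2^{-js}$. Let $Y_j$ be the random function obtained by flipping $\lceil\varepsilon_j^{-2}\rceil$ coins at each node of level $j$, interpolating the success frequencies and subtracting $1/2$. It costs $O(2^{j(2s+d)})$ flips, and at every $\theta$

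$$\mathbb EY_j=I_ja-\tfrac12,\qquad\operatorname{Var}Y_j\le\Lambda^2\varepsilon_j^2/4.$$

Since $4^s>1$ and $d\ge1$, there is an integer $k$ with $4^s<k<2^{2s+d}$. Define $B>0$ by $B^2(4^{-s}-1/k)=\Lambda^2$, and put

$$w_{j+1}=2(2c_0L'+B)\varepsilon_j\quad(j\ge J),\qquad w_J=1-\sum_{j>J}w_j.$$

Here $J$ is chosen so large that $w_J\ge1-\mu$ and $c_0L'\varepsilon_J\le\mu/2$.

We define random functions recursively, starting from $R_J=Y_J$. Let $V_j$ be $R_j$ clipped pointwise to $[-w_j/2,w_j/2]$, and let

$$R_{j+1}=Y_{j+1}-Y_j+\frac1k\sum_{i=1}^k\big(R_j^{(i)}-V_j^{(i)}\big). \tag{IV.7}$$

The pairs $(R^{(i)}_j,V^{(i)}_j)$ are copies of $(R_j,V_j)$, and all $k+2$ terms are generated independently. Thus the part that is clipped off at one level is passed on to the next. We claim that at every $\theta$

$$|\mathbb ER_j|\le w_j/2,\qquad\operatorname{Var}R_j\le B^2\varepsilon_j^2. \tag{IV.8}$$

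For $j=J$ this follows from $|\mathbb EY_J|\le\frac12-\mu+\frac\mu2$ and $B\ge\Lambda$. If it holds for $j$, then $\mathbb ER_j$ lies in the clipping interval. Hence $|R_j-V_j|\le|R_j-\mathbb ER_j|$, and $\mathbb E(R_j-V_j)^2\le B^2\varepsilon_j^2$. Consequently

$$|\mathbb ER_{j+1}|\le2c_0L'\varepsilon_j+B\varepsilon_j=\frac{w_{j+1}}2,\qquad\operatorname{Var}R_{j+1}\le\Big(\Lambda^2+\frac{B^2}k\Big)\varepsilon_j^2=B^2\varepsilon_{j+1}^2,$$

which proves (IV.8).

Taking expectations in (IV.7) gives $\mathbb ER_j=I_ja-\frac12-\sum_{J\le i<j}\mathbb EV_i$. Letting $j\to\infty$, we obtain $\sum_j\mathbb EV_j=a-\frac12$.

The algorithm draws $j$ from $(w_j)$, generates $V_j$ and an independent $U$ uniform on $[0,1]$, and outputs

$$\hat\Theta=\{\theta:\ U\le\tfrac12+V_j(\theta)/w_j\}.$$

The threshold lies in $[0,1]$, so $\mathbb P(\theta\in\hat\Theta)=\frac12+\sum_j\mathbb EV_j(\theta)=a(\theta)$.

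The number $n_j$ of flips needed for $R_j$ satisfies $n_{j+1}\le kn_j+O(2^{j(2s+d)})$. As $k<2^{2s+d}$, we get $n_j=O(2^{j(2s+d)})$. Together with $\sum_{i>j}w_i=O(2^{-js})$, this gives the tail bound. □

To apply the lemma, we make the acceptance probability smooth and keep it away from $0$ and $1$. Let $W_0,\dots,W_{m-1}$ be i.i.d. with a compactly supported $C^\infty$ density, which may be arbitrarily concentrated. For $z\in\mathbb R^m$ put

$$\Phi(z)=\mathbb P\Big(1+\sum_{i=1}^{m-1}\mathbb I_{\{z_i+W_i<z_0+W_0\}}\le q\Big).$$

**Theorem IV.4.** *Let $0<\eta<1$. There is a procedure with fresh seeds that is exact at level $\gamma=q/m$ on all generators satisfying Assumption III.1. It has $\mathbb P(N>t)\le Ct^{-s/(2s+d)}$ uniformly over these generators, and for every $\theta$*

$$\mathbb P(\theta\in\hat\Theta\mid S^{(0)})=(1-\eta)\,\mathbb E\big[\Phi(Z^{(0)}_\theta,\dots,Z^{(m-1)}_\theta)\mid S^{(0)}\big]+\eta\gamma. \tag{IV.9}$$

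*Proof.* Condition on $S^{(0)}$ and denote the right-hand side by $a(\theta)$. The function $\Phi$ is the convolution of an indicator with a compactly supported smooth density, so each of its derivatives is bounded. Applying Lemma II.2(a) and averaging over the seeds gives $\|a\|_s\le L'$ for a known $L'$. Moreover, $\mu\le a\le1-\mu$ for $\mu=\eta\min(\gamma,1-\gamma)$.

At a single $\theta$, the reference variables have the same law with fresh seeds as with fixed ones. So a coin with bias $a(\theta)$ takes at most $2m-1$ calls, and Lemma IV.3 applies. At $\theta^*$, the variables $Z^{(i)}_{\theta^*}+W_i$ are i.i.d. and continuous, so (IV.9) has expectation $\gamma$. □

**Corollary IV.5.** *The existence statements of Theorem III.4 hold.*

*Proof.* Write $\gamma=q/m$, and let $T$ be the first coordinate of its first argument. We only need to check that the procedures of Theorems IV.2 and IV.4 are informative.

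For $G_f$, the probability of including $\theta$ given $S^{(0)}$ is a function $H_\theta(x)$ of the first observation $x$. For both procedures it is continuous and non-increasing, with $H_\theta(-1)>H_\theta(1)$. Hence $\int_{-1}^1xH_\theta(x)\,dx<0$. By exactness,

$$\mathbb P_{G_f,\theta^*}(\theta\in\hat\Theta)-\gamma=\frac{f(\theta^*)-f(\theta)}2\int_{-1}^1xH_\theta(x)\,dx.$$

For non-constant $f$, this is nonzero on a set of positive measure. □

## V. Lower Bounds

### A. Perturbing the Generator

Raising $f$ by $\delta$ on one cell changes the law of the original sample there by order $\delta$. We will show that an informative procedure can stay exact only if its simulations react to this change by a comparable amount, on average over the cells.

Fix a procedure that is exact at level $\gamma$ on $\{G_f:f\in\mathcal F'\}$, where $\mathcal F'\subset\mathcal F$. In this section $C$ and the implied constants in $O(\cdot)$ depend only on $n$ and $d$. With fixed seeds, we also record the values $f(\theta_k)$ in the transcript. Together with the chosen seeds, they determine the answers.

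Let $\Pi_f$ be the law of the transcript when the black box is $G_f$ and the original sample is $X\sim\nu_0^{\otimes n}$. Write $\mathbb E_f$ for its expectation and $\Delta(f,g)=\mathrm{TV}(\Pi_f,\Pi_g)$. If instead $X\sim\nu_y^{\otimes n}$, then the transcript has density

$$\mathcal L(X,y)=\prod_{i=1}^n(1+yX_i)\in[2^{-n},2^n]$$

with respect to $\Pi_f$. In particular, the tails and moments of $N$ under $\Pi_f$ and under any $\mathbb P_{G_f,\theta^*}$ agree up to a factor $2^n$. We may therefore state all cost assumptions under $\Pi_f$.

Define

$$A_f(\theta,y)=\mathbb E_f\big[(\mathbb I_{\{\theta\in\hat\Theta\}}-\gamma)\mathcal L(X,y)\big],\qquad D_r(f,\theta)=\partial_y^rA_f(\theta,y)\big|_{y=f(\theta)}. \tag{V.1}$$

Thus $A_f(\theta,f(\theta^*))=\mathbb P_{G_f,\theta^*}(\theta\in\hat\Theta)-\gamma$. The function $A_f(\theta,\cdot)$ is a polynomial of degree at most $n$, and for all $r\ge0$ and $|y|\le1/2$,

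$$|\partial_y^rA_f(\theta,y)|\le C,\qquad|\partial_y^r(A_g-A_f)(\theta,y)|\le C\Delta(f,g). \tag{V.2}$$

Consider the statements

$$(\mathrm H_r):\qquad D_r(f,\cdot)=0\ \text{ almost everywhere, for every }f\in\mathcal F'.$$

Exactness gives $(\mathrm H_0)$. If $(\mathrm H_0),\dots,(\mathrm H_n)$ hold, then $A_f(\theta,\cdot)$ vanishes identically for almost every $\theta$, and the procedure is blind on $\mathcal F'$. In each theorem below it is therefore enough to prove that $(\mathrm H_r)$ implies $(\mathrm H_{r+1})$. The higher derivatives are needed because a two-sided test can have power even though its first derivative vanishes.

**Lemma V.1.** *Assume $(\mathrm H_r)$. If $g,g'\in\mathcal F'$, then for almost every $\theta$*

$$(g'-g)(\theta)\,D_{r+1}(g,\theta)=-\partial_y^r(A_{g'}-A_g)(\theta,g'(\theta))+O\big((g'-g)(\theta)^2\big). \tag{V.3}$$

*Furthermore, let $f\in\mathcal F'$ and $\delta>0$, and let $Q$ run over the $K$ cells of one level. If $f+\delta u_Q\in\mathcal F'$ and $1/2\le u_Q\le2$ on $Q$ for each $Q$, then*

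$$\int_\Theta|D_{r+1}(f,\theta)|\,d\theta\le C\delta+\frac C{\delta K}\sum_Q\Delta(f,f+\delta u_Q). \tag{V.4}$$

*Proof.* For almost every $\theta$,

$$0=D_r(g',\theta)=\partial_y^r(A_{g'}-A_g)(\theta,g'(\theta))+\partial_y^rA_g(\theta,g'(\theta)).$$

Expanding the last term around $y=g(\theta)$ and using $D_r(g,\theta)=0$ gives (V.3). For (V.4), apply (V.3) and (V.2) on $Q$ with $g=f$ and $g'=f+\delta u_Q$. Then integrate over $Q$ and sum over the cells. □

### B. Fixed Seeds

Runs with the same original sample and the same internal randomness agree until they make a call at which the two functions differ. Hence

$$\Delta(f,g)\le\Pi_f\big(f(\theta_k)\ne g(\theta_k)\text{ for some }k\le N\big). \tag{V.5}$$

This already suffices below the critical smoothness.

**Theorem V.2.** *Let $s<d$. Suppose that a procedure with fixed seeds is exact on the test family, and that $\Pi_f(N>t)=o(t^{-s/d})$ for every $f\in\mathcal F$. Then it is blind on $\mathcal F$.*

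*Proof.* Assume $(\mathrm H_r)$ and fix $f\in\mathcal F$. Take the $K=h^{-d}$ cells of side $h$ and put $\delta=ch^s$. By Lemma II.2(b), we can choose $c>0$, independently of $h$, so that all $f+\delta b_Q$ lie in $\mathcal F$. The calls meet at most $3^d\min(N,K)$ of the cubes $Q^*$, so (V.5) gives

$$\sum_Q\Delta(f,f+\delta b_Q)\le3^d\int_0^K\Pi_f(N>t)\,dt=o(K^{1-s/d}).$$

Since $\delta K=cK^{1-s/d}$, letting $h\to0$ in (V.4) proves $(\mathrm H_{r+1})$. □

For $s=d$ this argument fails, because a single uniformly placed call hits each cell with probability of order $\delta$. We therefore hide the bump in a random background, against which one hit reveals almost nothing.

**Theorem V.3.** *Let $s=d$. Suppose that a procedure with fixed seeds is exact on the test family, and that $B=\sup_{f\in\mathcal F}\mathbb E_fN<\infty$. Then it is blind on $\mathcal F$.*

*Proof.* Assume $(\mathrm H_r)$ and fix $f\in\mathcal F$. Let $R$ be the interior of a cell, and let $0<\eta<(\rho-\|f\|_s)/2$.

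*Step 1: the background.* Let $\chi$ be smooth, positive on $R$ and zero elsewhere. Let $e_1,e_2,\dots$ be the monomials in $d$ variables, and choose $a_i>0$ with $\sum_ia_i\|\chi e_i\|_s\le\eta$. Put

$$U=\chi\sum_ia_iY_ie_i,\qquad g=f+U,$$

where the $Y_i$ are i.i.d. with a continuous density on $\mathbb R$ supported in $[-1,1]$. Then $\|U\|_s\le\eta$.

For distinct points $v=(v_1,\dots,v_p)$ of $R$, the vector $(U(v_1),\dots,U(v_p))$ has a density $\varphi_v(z)$ that is jointly continuous in $(v,z)$. Indeed, polynomials interpolate arbitrary values, so some $p$ monomials have an invertible evaluation matrix at $v$, and hence near $v$. Their contribution to the vector has a jointly continuous density, bounded uniformly in $z$ and locally uniformly in $v$. The remaining terms are independent of it and continuous in $v$, so dominated convergence gives the claim.

*Step 2: the bumps are hidden.* Let $Q$ run over the cells of side $h$ with $Q^*\subset R$. Put $\delta=ch^d$, where $c>0$ is independent of $h,\eta,R$ and so small that $\|\delta b_Q\|_s\le(\rho-\|f\|_s)/2$. Then $g$ and $g+\delta b_Q$ lie in $\mathcal F$. Let $\bar\Pi=\mathbb E_U\Pi_g$ and $\bar\Pi_Q=\mathbb E_U\Pi_{g+\delta b_Q}$. We claim that

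$$\sum_Q\mathrm{TV}(\bar\Pi,\bar\Pi_Q)\to0\qquad\text{as }h\to0. \tag{V.6}$$

Condition on the original sample and the internal randomness. Let $v=(v_1,\dots,v_p)$ list the distinct points of $R$ that are called, in order of appearance. Let $z_i$ be the recorded value at $v_i$ minus $f(v_i)$. Repeated calls and calls outside $R$ reveal nothing new. So $z$ determines the transcript, and $v_i$ is a function of $z_1,\dots,z_{i-1}$.

The chain rule for densities applies to these adaptively chosen points. To see this, note that for almost every observed $z_1$, the conditional law of $U$ given $U(v_1)=z_1$ has the finite-dimensional densities $\varphi_{(v_1,v')}(z_1,\cdot)/\varphi_{v_1}(z_1)$ for all rational tuples $v'$. By the continuity of $U$ and $\varphi$, this holds for all tuples $v'$ at once, and the argument can be repeated at the next call.

Thus, on the set of sequences at which the procedure stops, $z$ has density $\varphi_v(z)$ under $\bar\Pi$ and $\varphi_v(z-\delta b_Q(v))$ under $\bar\Pi_Q$. It follows that

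$$\sum_Q\mathrm{TV}(\bar\Pi,\bar\Pi_Q)=\int\sum_Q\Big(1-\frac{\varphi_v(z-\delta b_Q(v))}{\varphi_v(z)}\Big)_+d\bar\Pi, \tag{V.7}$$

where the ratio is $1$ if $p=0$. At most $3^dN$ terms of the inner sum are nonzero, and each is at most $1$. Almost surely $\varphi_v(z)>0$, and then the terms tend to zero uniformly in $Q$ by continuity. The measure $\bar\Pi$ does not depend on $h$, and $\int N\,d\bar\Pi\le B$. Dominated convergence proves (V.6).

*Step 3: applying exactness.* By Fubini's theorem, for almost every $\theta\in Q$, equation (V.3) holds with $g'=g+\delta b_Q$ for almost every $U$.

On its right-hand side, replace the argument $g'(\theta)$ by $f(\theta)$. By (V.2), the error is at most $C(\eta+\delta)\Delta(g,g')$. After this replacement, the average of the derivative term over $U$ is the integral of a bounded function against $\bar\Pi_Q-\bar\Pi$.

On the left-hand side, (V.2) and (V.5) give

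$$|D_{r+1}(g,\theta)-D_{r+1}(f,\theta)|\le C(\eta+\pi_R),\qquad\pi_R=\Pi_f(\text{some call lies in }R).$$

Averaging (V.3) over $U$ and dividing by $\delta$, we find for almost every $\theta\in Q$ that

$$|D_{r+1}(f,\theta)|\le C(\eta+\pi_R+\delta)+\frac C\delta\Big[\mathrm{TV}(\bar\Pi,\bar\Pi_Q)+(\eta+\delta)\,\mathbb E_U\Delta(g,g+\delta b_Q)\Big]. \tag{V.8}$$

Integrate over $Q$ and sum. We have $h^d/\delta=1/c$, and $\sum_Q\Delta(g,g+\delta b_Q)\le3^dB$ by (V.5). The cells $Q$ exhaust $R$ as $h\to0$, so (V.6) yields

$$\int_R|D_{r+1}(f,\theta)|\,d\theta\le C(\eta+\pi_R)\operatorname{vol}(R)+CB\eta/c.$$

Now let $\eta\to0$, and sum over the interiors $R$ of all cells of level $j$. Since $\sum_R\pi_R\le B$, we obtain $\int_\Theta|D_{r+1}(f,\theta)|\,d\theta\le CB2^{-jd}$. As $j$ is arbitrary, $(\mathrm H_{r+1})$ holds. □

### C. Fresh Seeds

With fresh seeds, one call inside a bump changes the law of the transcript only by order $\delta$. The next lemma shows that the effects of several calls add in squares, even if their number and positions are adaptive.

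**Lemma V.4.** *For a procedure with fresh seeds and $f,g\in\mathcal F'$,*

$$\Delta(f,g)\le C\,\mathbb E_f\min\Big\{1,\Big(\sum_{k\le N}(g-f)(\theta_k)^2\Big)^{1/2}\Big\}. \tag{V.9}$$

*Proof.* Let $S_k$ be the answer to the $k$-th call, and put

$$M_k=\prod_{i\le k\wedge N}\frac{\mathcal L(S_i,g(\theta_i))}{\mathcal L(S_i,f(\theta_i))},\qquad B_k=\sum_{i\le k\wedge N}(g-f)(\theta_i)^2.$$

Under $\Pi_f$, the process $M$ is a martingale with $M_0=1$ and $M_N=d\Pi_g/d\Pi_f$. For $k\le N$ its increments satisfy $|M_k-M_{k-1}|\le CM_{k-1}|(g-f)(\theta_k)|$.

Let $\tau$ be the first $k\ge0$ at which $k=N$, $M_k\ge2$ or $B_{k+1}>1$. This is a stopping time, since $B_{k+1}$ is determined before the next answer is received. On $\{B_N\le1\}$ we have $\tau=N$ or $M_\tau\ge2$, and in both cases $(1-M_N)_+\le|M_\tau-1|$. Theorem II.3, applied to the stopped martingale, gives

$$\Delta(f,g)\le\Pi_f(B_N>1)+\mathbb E_f|M_\tau-1|\le\Pi_f(B_N>1)+C\,\mathbb E_f\sqrt{B_\tau}.$$

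The claim follows from $B_\tau\le\min(1,B_N)$. □

**Theorem V.5.** *Consider a procedure with fresh seeds, and put $a=s/(2s+d)$.*

*I.) If it is exact on the test family and $\Pi_f(N>t)=o(t^{-a})$ for every $f\in\mathcal F$, then it is blind on $\mathcal F$.*

*II.) Let $\mathcal F_{\mathrm{pol}}$ be the set of all polynomials in $\mathcal F$. If it is exact on $\{G_f:f\in\mathcal F_{\mathrm{pol}}\}$ and $\mathbb E_f\sqrt N<\infty$ for every $f\in\mathcal F_{\mathrm{pol}}$, then it is blind on $\mathcal F_{\mathrm{pol}}$.*

*Proof.* Assume $(\mathrm H_r)$ for the relevant family, and fix $f$ in it. Suppose that the functions $u_Q$ in Lemma V.1 also satisfy $\sum_Qu_Q^2\le C$ on $\Theta$. Since $x\mapsto\min(1,\sqrt x)$ is concave, (V.4), (V.9) and Jensen's inequality give

$$\int_\Theta|D_{r+1}(f,\theta)|\,d\theta\le C\delta+\frac C\delta\,\mathbb E_f\min\big\{1,\delta\sqrt{N/K}\big\}. \tag{V.10}$$

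For I.), take $u_Q=b_Q$, $K=h^{-d}$ and $\delta=ch^s$, as in the proof of Theorem V.2. Put $t_h=K/\delta^2=c^{-2}h^{-(2s+d)}$. As $a<1/2$,

$$\mathbb E_f\min\big\{1,\sqrt{N/t_h}\big\}=\frac1{2\sqrt{t_h}}\int_0^{t_h}\frac{\Pi_f(N>t)}{\sqrt t}\,dt=o(t_h^{-a})=o(\delta).$$

So the right-hand side of (V.10) tends to zero as $h\to0$.

For II.), use the Weierstrass theorem to choose polynomials $u_Q$ with $\sup_\Theta|u_Q-b_Q|\le1/(2K)$. Then $1/2\le u_Q\le2$ on $Q$ and $\sum_Qu_Q^2\le2\cdot3^d+1$. For fixed $K$, all $f+\delta u_Q$ lie in $\mathcal F_{\mathrm{pol}}$ once $\delta$ is small. Letting $\delta\to0$ in (V.10) gives

$$\int_\Theta|D_{r+1}(f,\theta)|\,d\theta\le CK^{-1/2}\,\mathbb E_f\sqrt N,$$

which tends to zero as $K\to\infty$. In both cases $(\mathrm H_{r+1})$ follows. □

*Proof of Theorem III.4.* The existence statements are Corollary IV.5. Since the test family is contained in $\mathcal G_s$, the lower bounds on the tails follow from Theorems V.2 and V.5. For $s=d$, the expectation is unbounded by Theorem V.3. For $s<d$, finite expectations would give tails of order $o(t^{-s/d})$ by Markov's inequality, which Theorem V.2 excludes. □

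## VI. Conclusion

Several questions remain open. Our constructions need a known Hölder bound, and their cost grows exponentially with $d$. We also count calls rather than bits, and the precision required in Lemma IV.1 is random. It would be useful to find structural assumptions under which the cost is polynomial in $d$. On the theoretical side, $s>d$ is also the condition for an embedding of Hölder–Zygmund spaces that loses $s$ derivatives to be nuclear [25]. We do not know whether nuclearity describes the threshold for other smoothness classes.

We have determined how far the exact coverage of the resampling and ranking framework extends when the whole region must be produced from finitely many simulations of a Hölder-smooth generator. With fixed seeds and $s>d$, a bounded number of calls suffices, of the same order as plain interpolation to the same tolerance. For $s\le d$, every informative exact procedure has unbounded expected cost, and for $s<d$ the optimal tail exponent is $s/d$. With fresh seeds the optimal tail exponent is $s/(2s+d)$, which is always below $1/2$. On these classes, the ability to fix the seed is therefore necessary for computing an informative exact region at finite expected cost.
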